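\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hL}{\widehat\Lambda_n}

\title{Asymptotic sufficiency of the least concave majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda_n$ be the empirical distribution function of a sample from a strictly decreasing density $\lambda$ on $[0,1]$, or its white noise analogue. Let $\hL$ be its least concave majorant, whose slope is the Grenander estimator. We determine when the process $\hL-\Lambda_n$ can be discarded without loss of information. Over H\"older classes of order $\beta\in(1,2]$, the Grenander estimator is asymptotically sufficient in the sense of Le Cam if and only if $\beta>3/2$, and its deficiency is then $n^{-(2\beta-3)/6+o(1)}$. This takes the Kiefer--Wolfowitz equivalence of $\hL$ and $\Lambda_n$ from the estimation of a distribution function to all decision problems with bounded loss. The conditional law of $\Lambda_n$ given $\hL$ is asymptotically free of $\lambda$ if and only if $\beta>7/4$. In that range, resampling below the majorant calibrates every test statistic.
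\end{abstract}

\section{Introduction}

A nonincreasing function $\lambda$ is commonly estimated in two steps. One computes a naive estimator $\Lambda_n$ of its primitive, and then differentiates the least concave majorant (LCM) $\hL$ of $\Lambda_n$. If $\lambda$ is a density and $\Lambda_n$ is the empirical distribution function, the result is the maximum likelihood estimator of Grenander (1956). Durot (2007) gives a framework that also contains regression and hazard models. In the density model the first step loses nothing, whereas the second discards the process $\hL-\Lambda_n$. Efficient estimators in regular parametric models are asymptotically sufficient (see Le Cam, 1986), and one may ask whether this remains true for the Grenander estimator.

Earlier work measures the discarded process by its size. Kiefer and Wolfowitz (1976) proved that its supremum is negligible on the scale $n^{-1/2}$, in order to conclude that $\hL$ inherits the asymptotic minimaxity of $\Lambda_n$. Durot and Lopuha\"a (2014) obtained the bound $O_p((n^{-1}\log n)^{2/3})$ in a general setting. The local limit of the process and central limit theorems for its $L_p$-norms are due to Durot and Tocquet (2003), Kulikov and Lopuha\"a (2006, 2008), and Lopuha\"a and Musta (2018). Efficiency of the Grenander estimator for various smooth functionals was shown by S\"ohl (2015) and Mukherjee and Sen (2019). These results allow one to replace $\Lambda_n$ by $\hL$ in particular problems. They do not show that the difference is uninformative. In fact, by Theorem~4 of Lopuha\"a and Musta (2018), its rescaled weighted $L_p$-norms estimate integrals of $|\lambda'|^{-p/3}$ with an error of order $n^{-1/6}$.

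Here we compare $\hL$ and $\Lambda_n$ as statistical experiments, and find two sharp thresholds for the H\"older smoothness $\beta$ of $\lambda$. If $\beta>3/2$, and only then, the Grenander estimator alone can be used to generate $n$ observations that are asymptotically indistinguishable from a genuine sample from $\lambda$. If $\beta>7/4$, and only then, these observations can be chosen to have the given Grenander estimator. The second threshold is the point at which $\lambda'$ becomes estimable at the rate $n^{-1/6}$ just mentioned. In both cases we determine the exact exponent of the error. The twice differentiable functions of the papers above lie beyond both thresholds.

We know of no earlier sufficiency theorem for the Grenander estimator. The closest results concern linear reductions of the data, such as binning (Brown and Low, 1996; Carter, 2002), and approximate co-sufficient sampling (Barber and Janson, 2022). Zhu and Barber (2023) extend the latter to order constraints, but they condition on a randomly perturbed estimator together with the gradient of the perturbed criterion. In isotonic regression that gradient is the perturbed residual vector, so it retains a noisy version of the process that we discard.

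\section{Main results}

Fix $1<\beta\le2$ and $R>2$. Write $\Lambda(t)=\int_0^t\lambda(u)\,\dd u$ and $\hL=\CM_{[0,1]}\Lambda_n$, where $\CM_I$ denotes the LCM on an interval $I$. The following condition is in force throughout.
\begin{enumerate}
\item[(A1)] On $[0,1]$, we have $R^{-1}\le\lambda\le R$, $R^{-1}\le-\lambda'\le R$, and $|\lambda'(s)-\lambda'(t)|\le R|s-t|^{\beta-1}$.
\end{enumerate}
The sharp results concern two models.
\begin{enumerate}
\item[(D)] $\Lambda_n$ is the empirical distribution function of $n$ independent observations with density $\lambda$. The parameter set $\Sigma$ consists of all probability densities satisfying (A1).
\item[(W)] $\Lambda_n=\Lambda+n^{-1/2}W$, with $W$ a standard Brownian motion. The set $\Sigma$ consists of all functions satisfying (A1).
\end{enumerate}
In both models $\hL(0)=0$, so observing $\hL$ is the same as observing its slope. Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$; applied to random elements, $\TV$ refers to their laws. A \emph{randomization} of a statistic is a draw from a Markov kernel, not depending on $\lambda$, evaluated at that statistic. Define
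\[
\delta_n=\inf\sup_{\lambda\in\Sigma}\TV(\Lambda_n^*,\Lambda_n),
\qquad
\eta_n=\inf\sup_{\lambda\in\Sigma}\TV\big((\hL,\Lambda_n^*),(\hL,\Lambda_n)\big),
\]
with infima over all randomizations $\Lambda_n^*$ of $\hL$. The first quantity is the deficiency of Le Cam (1964). Since $\hL$ is a function of $\Lambda_n$, it equals the Le Cam distance between the two experiments. The second is a version of the insufficiency of Le Cam (1974). Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $\lambda$. All bounds are meant for sufficiently large $n$.

\begin{theo}\label{th:def}
The following statements hold in each of the models (D) and (W).
\begin{enumerate}
\item[(i)] If $\beta>3/2$, then for every $\varepsilon>0$,
\[
c\,n^{-(2\beta-3)/6}\le\delta_n\le C\,n^{-(2\beta-3)/6+\varepsilon}.
\]
\item[(ii)] If $\beta=3/2$, then $\liminf\delta_n>0$.
\item[(iii)] If $\beta<3/2$, there are $\lambda_n^+,\lambda_n^-\in\Sigma$ for which the total variation distance between the two laws of $\Lambda_n$ tends to one, while that between the two laws of $\hL$ tends to zero. In particular, $\liminf\delta_n\ge1/2$.
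\end{enumerate}
\end{theo}

Thus, for $\beta>3/2$, every statistical procedure has a counterpart based only on the Grenander estimator whose risk differs by $o(1)$. This holds uniformly over $\Sigma$, over procedures, and over loss functions with values in $[0,1]$. For $\beta<3/2$ the Kiefer--Wolfowitz bound is still valid, but the Grenander estimator can miss a signal that the sample detects with probability tending to one.

The central step in the upper bound needs only a strong approximation of the kind used by Durot (2007), holding uniformly over a set of functions satisfying (A1).
\begin{enumerate}
\item[(A2)] Let $L(t)=\int_0^tv(\lambda(u))\,\dd u$, where $v$ is a known positive Lipschitz function on $[R^{-1},R]$. For some $q>6$ and $C_q$, the process $\Lambda_n$ can be coupled with a Brownian motion $W_n$ so that $\Lambda_n^W=\Lambda+n^{-1/2}W_n\circ L$ satisfies
\[
\p\Big(n^{1-1/q}\sup_t|\Lambda_n(t)-\Lambda_n^W(t)|>x\Big)\le C_qx^{-q},\qquad 0<x\le n.
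\]
\end{enumerate}

\begin{theo}\label{th:sim}
Assume (A1) with $\beta>3/2$, and (A2). Let $0<\gamma<1/6$, $J=\lfloor n^{1/3-\gamma}\rfloor$, and $Z_j=\Lambda_n^W(j/J)-\Lambda_n^W((j-1)/J)$ for $1\le j\le J$. There is a randomization $Z^*$ of $\hL$ such that
\[
\TV(Z^*,Z)\le C\big(n^{-(2\beta-3)/6+3\gamma}+n^{-1/6+1/q}\big).
\]
\end{theo}

The obvious way to prove such a result is to estimate $\lambda'$ and fill in the missing excursions. Theorem~\ref{th:ins} below shows that this cannot reach $\beta\le7/4$. Instead, we treat values of $\hL$ as Gaussian observations with measurement errors, and add further noise that makes these errors Gaussian. The starting point is a localization property, similar to those in Kulikov and Lopuha\"a (2006) and in Lemma~3 of Lopuha\"a and Musta (2018). Put
\[
N=n^{1/3},\qquad w=\log n,\qquad \Theta(s)=N^2\Lambda(s/N),\quad 0\le s\le N.
\]

\begin{lemma}\label{lem:loc}
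Let $X(s)=N^2\Lambda_n^W(s/N)$, or let $X(s)=N^2\Lambda_n(s/N)$ in model (D). Put $M=X-\Theta$ and $\widehat X=\CM_{[0,N]}X$. With probability at least $1-C/n$,
\begin{enumerate}
\item[(i)] $|M(s)-M(s')|\le C\{w(1+|s-s'|)\}^{1/2}$ for all $s,s'\in[0,N]$;
\item[(ii)] $\widehat X-X\le w$, and every interval on which $\widehat X$ is affine has length at most $w$;
\item[(iii)] $\widehat X(s)=[\CM_{[s-w,s+w]}X](s)$ for all $s\in[w,N-w]$.
\end{enumerate}
\end{lemma}

By (iii), $\widehat X(s)$ is the average of $X(s-w)$ and $X(s+w)$ plus a functional of the bridge between these points. This functional is the measurement error. Its law depends on the unknown curvature. However, second differences of $\widehat X$ at nearby points give independent variables whose cumulants are known multiples of those of the error. The next lemma shows that a fixed number of such variables is enough. We write $\kappa_p$ for the $p$th cumulant.

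\begin{lemma}\label{lem:gauss}
Let $r\ge2$, $c_2,\dots,c_r\in\R$, and $\tau>0$. There is a Markov kernel from $\R^r$ to $\R$ with the following property. Let $\xi,V_1,\dots,V_r$ be independent, with $L_{r(r+1)}$-norms at most $h\le\tau$. Suppose that the $V_i$ are identically distributed and that $\kappa_p(\xi)=c_p\kappa_p(V_1)$ for $2\le p\le r$. If $\omega$ is drawn from the kernel at $(V_1,\dots,V_r)$, then
\[
\TV\big(\xi+\omega,\mathcal N(\E\xi,\tau^2)\big)\le C(h/\tau)^{r+1},
\]
where $C$ depends only on $r,c_2,\dots,c_r$.
\end{lemma}

The kernel is the normalized positive part of a signed kernel, a device also used by Lou et al.\ (2024). Its coefficients are unbiased estimates, in the spirit of the Bernoulli factory of Keane and O'Brien (1994). These estimates need not be accurate, since they enter the signed kernel linearly and their errors average out.

To pass from increments to a path we interpolate linearly, as Carter (2002) does for multinomial counts, and add a boundary correction.

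\begin{lemma}\label{lem:path}
Let $\beta,\gamma,J$ be as in Theorem~\ref{th:sim}, and put $x_j=(j-1/2)/J$. Let $f$ range over functions with $|f'(s)-f'(t)|\le C|s-t|^{\beta-1}$. Let $T_1,\dots,T_J$ be independent normal variables with variance $J/n$ and $|\E T_j-f(x_j)|\le CJ^{-\beta}$. Some randomization of $(T_j)$ is within total variation distance $Cn^{-(2\beta-3)/6+2\gamma}$ of the process $\int_0^tf(u)\,\dd u+n^{-1/2}W(t)$, $t\in[0,1]$.
\end{lemma}

The lower bounds rest on transformations of the data that leave $\hL$ unchanged. Let $\lambda_0(t)=3/2-t$, with primitive $\Lambda_0$. Put $L_0=\Lambda_0$ in (D) and $L_0(t)=t$ in (W). For smooth $\phi$ with $\int_0^1\phi=0$, let $P_\phi$ be the law of the data at the parameter $\lambda_0+L_0'\cdot(\phi\circ L_0)$. This parameter belongs to $\Sigma$ if the $C^\beta$-norm of $\phi$ is below a small constant. Set $H_n=(\Lambda_n-\Lambda_0)\circ L_0^{-1}$. In (D), $H_n(u)+u$ is the empirical distribution function of a sample from $1+\phi$. In (W), $\dd H_n=\phi\,\dd u+n^{-1/2}\dd W$. Hence
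\begin{equation}\label{eq:lr}
\frac{\dd P_\phi}{\dd P_0}\propto\exp\Big(n\int_0^1\psi\,\dd H_n\Big),
\qquad \psi=\log(1+\phi)\text{ in (D)},\quad\psi=\phi\text{ in (W)}.
\end{equation}

Divide $[0,1]$ into $m$ cells $I_i=[(i-1)/m,i/m]$. To \emph{flip} a cell is to reflect the increments of $H_n$ in that cell about its midpoint. Flips commute, preserve $P_0$, and fix the values $H_n(i/m)$. Let $\G_0$ be the $\sigma$-field of events invariant under all flips. Label the two versions of each cell measurably by $\pm1$, and call the label of the observed version its \emph{sign}. If the versions coincide, the sign is a fair coin toss. By \eqref{eq:lr}, the signs are conditionally independent given $\G_0$ under $P_\phi$. The log-odds of the observed sign against its opposite are
\begin{equation}\label{eq:odds}
D_i(\phi)=n\int_{I_i}(\psi-\check\psi)\,\dd H_n,
\end{equation}
where $\check\psi$ is the reflection of $\psi$ within the cell. Note that $|D_i(\phi)|$ is $\G_0$-measurable.

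Let $\ell_n$ be the LCM of the restriction of $\Lambda_n$ to the points $L_0^{-1}(i/m)$, $0\le i\le m$. Call $I_i$ \emph{hidden} if $\Lambda_n\le\ell_n$ on $L_0^{-1}(I_i)$ both before and after flipping it, and \emph{visible} otherwise. This classification is $\G_0$-measurable. Let $\G$ be generated by $\G_0$ and the signs of the visible cells. Since $\hL=\CM_{[0,1]}\max(\Lambda_n,\ell_n)$, the majorant is $\G$-measurable.

\begin{lemma}\label{lem:hid}
For every $\varepsilon>0$ there is an $A$ such that, whenever $m=m_n\ge AN$ and $N\|\phi_n\|_\infty\to0$,
\[
\limsup_{n\to\infty}\frac1m\sum_{i=1}^mP_{\phi_n}(I_i\text{ is visible})<\varepsilon.
\]
\end{lemma}

A perturbation that oscillates within each cell therefore leaves most of its information in signs that $\hL$ does not record. This gives the threshold $3/2$. A slowly varying perturbation also biases the hidden signs, in proportion to its derivative. This gives the second threshold.

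\begin{theo}\label{th:ins}
Let $1<\beta\le2$ and $\rho_n=n^{1/6-(\beta-1)/(2\beta+1)}$. In each of the models (D) and (W),
\[
c\min(1,\rho_n)\le\eta_n\le C\rho_n(\log n)^2.
\]
In particular, $\eta_n\to0$ if and only if $\beta>7/4$. The upper bound is attained by a randomization whose LCM equals $\hL$.
\end{theo}

For $3/2<\beta\le7/4$, one can thus regenerate the sample from its Grenander estimator, but only if the new sample is allowed to have a different Grenander estimator. Above $7/4$, the exchangeability argument of Barber and Janson (2022) applies.

\begin{cor}\label{cor:test}
Let $\beta>7/4$, and draw $k$ conditionally independent copies from the randomization in Theorem~\ref{th:ins}. Evaluate any real statistic at $\Lambda_n$ and at these copies. Then the rank of the observed value, with ties broken at random, is within total variation distance $C\rho_n(\log n)^2$ of the uniform law on $\{1,\dots,k+1\}$. The bound is uniform in $\lambda\in\Sigma$, in $k$, and in the statistic.
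\end{cor}

This covers all weighted $L_p$-distances between $\hL$ and $\Lambda_n$, including $p=\infty$, as well as statistics for which no limit distribution is known.

\section{Proofs}

Total variation does not increase under a common Markov kernel, and it is at most the expected distance between conditional laws given a common variable. We may therefore modify a construction step by step and add up the distances, which we call costs. For two vectors with independent normal coordinates, with means $\mu_j,\mu_j'$ and variances $a_j,a_j'$, Pinsker's inequality gives
\begin{equation}\label{eq:normal}
\TV\le C\Big\{\sum_j\frac{(\mu_j-\mu_j')^2}{a_j}+\sum_j\Big(\frac{a_j'}{a_j}-1\Big)^2\Big\}^{1/2}.
\end{equation}
Similarly, changing the drift by $g$ in white noise of level $n^{-1/2}$ costs at most $\sqrt n\|g\|_2$. In the other direction, Theorem~1 of Kontorovich (2024) states that, for a universal $c>0$,
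\begin{equation}\label{eq:prod}
\TV\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\ge c\min\Big\{1,\Big(\sum_j\TV(P_j,Q_j)^2\Big)^{1/2}\Big\}.
\end{equation}
In model (D) we use the coupling of Koml\'os et al.\ (1975) with a Brownian bridge $B_n$:
\begin{equation}\label{eq:kmt}
\p\big(n\|\Lambda_n-\Lambda-n^{-1/2}B_n\circ\Lambda\|_\infty>C\log n+x\big)\le C\mathrm e^{-cx},\qquad x>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
In the Gaussian case, $M$ has independent centered increments with variance at most $C|s-s'|$. The Gaussian tail bound at the $O(N^2)$ pairs of integers, and the reflection principle on the $O(N)$ unit intervals, give (i). In model (D), use \eqref{eq:kmt} and write $B_n(u)=W(u)-uW(1)$. With the required probability, the coupling error contributes $O(w/N)$ to $M$. The term containing $W(1)$ contributes at most $CN^{-1/2}|W(1)||s-s'|\le C(w|s-s'|)^{1/2}$ to an increment.

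Now suppose that (i) holds, and let $[a,a+u]$ be a maximal interval on which $\widehat X$ is affine. As $X$ is upper semicontinuous, $\widehat X=X$ at both ends. At the midpoint, $X$ lies below its chord, whereas $\Theta$ exceeds its own chord by at least $u^2/(8R)$. Hence $u^2\le C\{w(1+u)\}^{1/2}$, so that $u\le Cw^{1/3}$. By concavity of $\Theta$, the difference $\widehat X-X$ on this interval is at most the oscillation of $M$, which is at most $Cw^{2/3}$. Every point with $\widehat X>X$ lies in such an interval, which proves (ii). Finally, $\widehat X(s)$ either equals $X(s)$ or lies on a chord of $X$ with both ends in $[s-w,s+w]$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By scaling, take $\tau=1$. We may also center $\xi$, which at most doubles its norm. Define $a_k$ by the formal power series
\[
\sum_{k\ge0}a_kz^k=\exp\Big(-\sum_{p=2}^rc_p\kappa_p(V_1)\frac{z^p}{p!}\Big).
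\]
Then $a_0=1$ and $a_1=0$. For $2\le k\le r$, the number $a_k$ is a linear combination of products $\E V_1^{p_1}\cdots\E V_1^{p_l}$ with $p_i\ge1$ and $p_1+\dots+p_l=k$. The coefficients depend only on the $c_p$. Replace each such product by $V_1^{p_1}\cdots V_l^{p_l}$. This gives a known homogeneous polynomial $A_k(V)$ of degree $k$ with $\E A_k(V)=a_k$ and $\|A_k(V)\|_{r+1}\le Ch^k$.

Let $\varphi$ be the standard normal density and $\partial=\dd/\dd x$. Put
\[
u(x,V)=\varphi(x)+\sum_{k=2}^rA_k(V)(-\partial)^k\varphi(x)=\varphi(x)\{1+U(x,V)\}.
\]
This function integrates to one. The kernel draws $\omega$ from the density $u_+/\int u_+$, whose $L_1$-distance to $u$ is at most $2\int u_-$. Since $(1+U)_-\le|U|^{r+1}$, and $U$ is a combination of Hermite polynomials with coefficients $A_k(V)$, we have $\E\int u_-\le Ch^{r+1}$. The unconditional density of $\omega$ is therefore $\sum_{k\le r}a_k(-\partial)^k\varphi$, up to an $L_1$-error $Ch^{r+1}$.

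Convolve with the law of $\xi$, and expand the $k$th term to order $r-k$ by Taylor's formula in $L_1$. The remainder is at most $C|a_k|\,\E|\xi|^{r-k+1}\le Ch^{r+1}$. Up to an error of this order, the density of $\xi+\omega$ is
\[
\sum_{k+l\le r}a_k\frac{\E\xi^l}{l!}(-\partial)^{k+l}\varphi .
\]
By the assumption on the cumulants, $\sum_{k\le r}a_kz^k$ and $\sum_{l\le r}\E\xi^lz^l/l!$ are reciprocal modulo $z^{r+1}$. The last display thus equals $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sim}]
Put $b=N/(4J)\asymp n^\gamma$, $\tau=b^{1/3}$, $s_j=4bj$, and $t_j=s_j/N=j/J$. Fix an integer $r\ge2/\gamma$, so that $(w^2/\tau)^{r+1}=O(N^{-2})$. Write
\[
\epsilon_n=b^3N^{1-\beta},\qquad\text{so that}\qquad \sqrt N\epsilon_n\asymp n^{-(2\beta-3)/6+3\gamma}.
\]
Let $\sigma(s)^2=v(\lambda(s/N))$ and $\sigma_j=\sigma(s_j)$. The function $\sigma$ is bounded away from zero and infinity and has Lipschitz constant $O(1/N)$. Let $X=\Theta+M$ be the Gaussian process of Lemma~\ref{lem:loc}; thus $\mathrm{Var}\,M(s)=\int_0^s\sigma^2$. All variables denoted by $e$, with indices or primes, are fresh independent standard normals.

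\emph{Step 1: the construction.} Let $x(s)=N^2\hL(s/N)$. For $1\le j<J$ and $1\le i\le r$, put $u_{ji}=s_j+6wi$ and
\begin{align*}
Y_j&=\tfrac12\{x(s_j-b)+x(s_j+b)\}+e_j,\\
V_{ji}&=x(u_{ji})-\tfrac12\{x(u_{ji}-2w)+x(u_{ji}+2w)\}+\sqrt3\,e_{ji}.
\end{align*}
Draw $\omega_j$ from the kernel of Lemma~\ref{lem:gauss} at $(V_{j1},\dots,V_{jr})$, with
\[
c_p=\frac{2^{1-p}}{1+2(-1/2)^p},\qquad 2\le p\le r.
\]
Let $\widehat\sigma_j^2$ be the value of $v$ at the point of $[R^{-1},R]$ nearest to $\{x(s_j+1)-x(s_j)\}/N$. Set $S_0=0$, $S_J=x(N)+N^{-1/2}e_J$, and
\begin{equation}\label{eq:S}
S_j=Y_j+\omega_j+\big\{(b/2+w/3)\widehat\sigma_j^2-\tau^2\big\}^{1/2}e_j',\qquad 1\le j<J.
\end{equation}
The expression in braces is of order $b$. The output will consist of the increments $N^{-2}(S_j-S_{j-1})$, with the first and last corrected in Step~6.

\emph{Step 2: passing to $X$.} Let $D=\|x-\widehat X\|_\infty$. The LCM is a contraction in supremum norm, so (A2) gives
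\[
\E\min(1,\sqrt ND)\le Cn^{-1/6+1/q}.
\]
On the event of Lemma~\ref{lem:loc}, $|\widehat\sigma_j^2-\sigma_j^2|\le C(w+D)/N$. First replace $\widehat\sigma_j$ by $\sigma_j$, applying \eqref{eq:normal} conditionally on everything except the $e_j'$. After this, $S$ is obtained from $(Y,V,S_J)$ by a kernel that does not involve the data. Given the data and $X$, the vector $(Y,V,S_J)$ has independent normal coordinates. So \eqref{eq:normal} also allows us to replace $x$ by $\widehat X$. The two replacements together cost at most $C(wN^{-1/2}+n^{-1/6+1/q})$.

\emph{Step 3: freezing the coefficients.} Call the intervals $[s_j\pm b-w,s_j\pm b+w]$ and $[u_{ji}-3w,u_{ji}+3w]$ the windows of block $j$. They lie in $(s_j-2b,s_j+2b)$, and all windows have disjoint interiors. Given its values outside these interiors, $M$ consists of independent Gaussian bridges. We may therefore realize $M$ so that, on each window $I=[a,a']$,
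\[
M(s)-M(a)=\int_a^s\sigma\,\dd W+\pi_I(s)\Big\{M(a')-M(a)-\int_I\sigma\,\dd W\Big\},
\qquad \pi_I(s)=\frac{\int_a^s\sigma^2}{\int_I\sigma^2},
\]
where the Brownian motion $W$ is independent of the values of $M$ outside the interiors. Define
\[
X_j(s)=\tfrac12\lambda'(t_j)s^2+\sigma_jW(s).
\]
On a window of block $j$ we have $|\Theta''-\lambda'(t_j)|\le C(b/N)^{\beta-1}$, $|\sigma-\sigma_j|\le Cb/N$, and $|\pi_I(s)-(s-a)/|I||\le Cw/N$. By Doob's inequality, $X-X_j$ on this window is a random affine function plus a remainder whose supremum has $L_2$-norm at most $C\epsilon_n$.

For a continuous function $y$, put
\[
\bar y(s)=\tfrac12\{y(s-w)+y(s+w)\},\qquad \chi[y](s)=[\CM_{[s-w,s+w]}y](s)-\bar y(s).
\]
The functional $\chi$ is $2$-Lipschitz in supremum norm and is unchanged when an affine function is added to $y$. On the event of Lemma~\ref{lem:loc}, $\widehat X=\bar X+\chi[X]$ at all points used in $Y$ and $V$. Write $\chi_j=\chi[X_j]$. In $Y_j$, replace $\widehat X$ by $\bar X+\chi_j$. In $V_{ji}$, replace it by $\bar X_j+\chi_j$. Second differences annihilate affine functions, so each of these $O(J)$ variables changes by at most a constant times the remainders in its windows. By \eqref{eq:normal}, applied given $X$ and $W$, the cost is at most $C(\sqrt N\epsilon_n+1/n)$.

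\emph{Step 4: making the errors Gaussian.} Let $G_j$ be the average of $X$ over the four points $s_j\pm b\pm w$. Split off a part with variance $w\sigma_j^2/12$ from the last term in \eqref{eq:S}, and put
\[
\xi_j=\tfrac12\{\chi_j(s_j-b)+\chi_j(s_j+b)\}+e_j+(w\sigma_j^2/12)^{1/2}e_j''.
\]
Then, for $1\le j<J$, we can write
\[
S_j=G_j+\xi_j+\omega_j+\big\{(b/2+w/4)\sigma_j^2-\tau^2\big\}^{1/2}e_j'.
\]
Apart from the added normal variables, the $\xi_j$ and $V_{ji}$ depend only on increments of $W$ in different windows. They are thus mutually independent, and independent of $(G_1,\dots,G_{J-1},S_J)$.

The variable $\chi_j(s)$ is a function of the bridge of $W$ over $[s-w,s+w]$, and its law $\nu_j$ does not depend on $s$. The three values of $\chi_j$ in $V_{ji}$ are therefore independent of each other and of the second difference of $\bar X_j$. The latter equals
\[
\tfrac14\{X_j(u_{ji}-w)-X_j(u_{ji}-3w)\}-\tfrac14\{X_j(u_{ji}+3w)-X_j(u_{ji}+w)\},
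\]
which is normal with variance $w\sigma_j^2/4$. Consequently, for $p\ge2$,
\begin{align*}
\kappa_p(V_{ji})&=\{1+2(-1/2)^p\}\kappa_p(\nu_j)+(3+w\sigma_j^2/4)\mathbf 1_{\{p=2\}},\\
\kappa_p(\xi_j)&=2^{1-p}\kappa_p(\nu_j)+(1+w\sigma_j^2/12)\mathbf 1_{\{p=2\}}.
\end{align*}
As $c_2=1/3$, the cumulant condition of Lemma~\ref{lem:gauss} holds. The moment condition holds with $h=Cw^2$. At a total cost $CJN^{-2}$, we may replace the $\xi_j+\omega_j$ by independent $\mathcal N(\mu_j,\tau^2)$ variables, where $\mu_j$ is the mean of $\nu_j$. This leaves
\begin{equation}\label{eq:SG}
S_j=G_j+\mu_j+\big\{(b/2+w/4)\sigma_j^2\big\}^{1/2}e_j',\quad 1\le j<J,\qquad S_J=X(N)+N^{-1/2}e_J.
\end{equation}

\emph{Step 5: independent increments.} For $1\le j<J$, we have $G_j-\E G_j=\int k_j\,\dd M$, where $k_j(s)$ is the fraction of the four points $s_j\pm b\pm w$ exceeding $s$. Direct computation gives
\[
\int k_j(1-k_j)=4w\cdot\tfrac3{16}+(2b-2w)\cdot\tfrac14=b/2+w/4.
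\]
By \eqref{eq:normal}, replacing the variance in braces in \eqref{eq:SG} by $\int k_j(1-k_j)\sigma^2$ costs at most $C\sqrt Jb/N$. Since $k_j=1$ on the support of $k_i$ for $i<j$, we then have
\[
\mathrm{cov}(S_i,S_j)=\int k_i\sigma^2=\int_0^{s_i}\sigma^2+O(b^2/N),\qquad 1\le i<J,\quad i\le j\le J.
\]
The last equality holds because $k_i-\mathbf 1_{[0,s_i]}$ is odd about $s_i$. Also $\mathrm{Var}\,S_J=\int_0^N\sigma^2+1/N$. So $S$ has independent normal increments, whose variances equal those of $N^2Z_j$ up to a factor $1+O(b/N)$.

By Taylor's formula, for $1\le j<J$,
\[
\E S_j=\Theta(s_j)+d_j+O(\epsilon_n),\qquad d_j=\tfrac12(b^2+w^2)\lambda'(t_j)+\mu_j.
\]
Here $d_j$ is a known function of $(\lambda(t_j),\lambda'(t_j))$, the same for all $j$. By the Lipschitz property of $\chi$, this function has Lipschitz constant at most $Cb^2$ on $[R^{-1},R]\times\R$. In particular $|d_j-d_{j-1}|\le C\epsilon_n$ for $2\le j<J$. At a further cost $C\sqrt N\epsilon_n$, the increments of $S$ may be replaced by
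\[
N^2Z+(d_1,0,\dots,0,-d_{J-1}).
\]

\emph{Step 6: the two ends.} Near each end, sum the interior increments over two adjacent stretches of equal length $h\asymp n^{-1/6}$ on the original scale. The resulting first and second difference quotients estimate $\lambda$ and $\lambda'$ at $t_1$ and $t_{J-1}$. Their root mean squared errors are at most
\[
C\{h^{\beta-1}+(nh^3)^{-1/2}\}\le Cn^{-(\beta-1)/6}.
\]
Project the estimates of $\lambda$ onto $[R^{-1},R]$, compute plug-in estimates of $d_1$ and $d_{J-1}$, and remove these from the two end increments. The end increments are independent of the interior ones. By \eqref{eq:normal}, applied given the interior increments, the result is within $Cb^2n^{-(\beta-1)/6}$ of $N^2Z$. Since $\beta\le2$, this is $O(\sqrt N\epsilon_n)$. Adding the costs gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $h_j$ interpolate linearly the values $h_j(x_i)=\mathbf 1_{\{i=j\}}$ and be constant on $[0,x_1]$ and $[x_J,1]$. Then $h_j\ge0$, $\sum_jh_j=1$, and $\int h_j=1/J$. For $g\in L_2[0,1]$, the Cauchy--Schwarz inequality gives
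\[
\mathrm{Var}\Big(\int g\sum_jT_jh_j\Big)=\frac Jn\sum_j\Big(\int gh_j\Big)^2\le\frac1n\int g^2.
\]
The difference between the two sides is a known nonnegative quadratic form. Add to $\int_0^t\sum_jT_jh_j$ an independent centered Gaussian process with the corresponding covariance; it has a continuous version by Kolmogorov's criterion. The sum is a white noise observation of level $n^{-1/2}$ with drift $\sum_jh_j\E T_j$. Up to a uniform error $O(J^{-\beta})$, this drift is
\[
f(t)-f'(0)(t-x_1)\mathbf 1_{\{t<x_1\}}-f'(1)(t-x_J)\mathbf 1_{\{t>x_J\}}.
\]
Dropping the error costs $C\sqrt nJ^{-\beta}\le Cn^{-(2\beta-3)/6+2\gamma}$.

As in Step~6 above, the increments within $[x_1,x_J]$ provide estimates of $f'(0)$ and $f'(1)$ with root mean squared error $O(n^{-(\beta-1)/6})$. They are independent of the increments in the two end intervals. Use them to cancel the last two terms of the drift. Conditioning on the interior increments, the remaining distance is at most $C(nJ^{-3})^{1/2}n^{-(\beta-1)/6}\le Cn^{-(2\beta-3)/6+2\gamma}$.
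\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hid}]
Fix $t\in(0,1)$ and $A\ge4$, and put
\[
Z_n(s)=N^2\{\Lambda_n(t+s/N)-\Lambda_n(t)\}-N\lambda_0(t)s,\qquad |s|\le2.
\]
Under $P_0$, this process converges in distribution to $Z(s)=W(L_0'(t)s)-s^2/2$, with $W$ a two-sided Brownian motion. In (W) this is Brownian scaling, and in (D) it follows from Lemma~2 of Lopuha\"a and Musta (2018). The process uses only the data in an interval of length $4/N$. The Kullback--Leibler divergence between its laws under $P_{\phi_n}$ and $P_0$ is therefore $O(n\|\phi_n\|_\infty^2/N)=o(1)$, and the convergence also holds under $P_{\phi_n}$.

Let $z_n=\sup_{0\le s\le1}\{Z_n(s)+Z_n(-s)\}/2$, and let $o_n$ be the largest oscillation of $Z_n$ over a subinterval of length $2/A$. Define $z$ and $o$ in the same way from $Z$. On the scale of $s$, cells have length at most $2/A$. Let $\tilde\ell_n$ be $\ell_n$ in the coordinates of $Z_n$. It is concave and dominates $Z_n$ at the grid points, so $\tilde\ell_n\ge Z_n-o_n$ on $[-1-2/A,1+2/A]$. For $s'$ in the cell containing $0$, it follows that
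\[
\tilde\ell_n(s')\ge\sup_{0\le s\le1}\tfrac12\{\tilde\ell_n(s'-s)+\tilde\ell_n(s'+s)\}\ge z_n-2o_n.
\]
On this cell $Z_n\le o_n$. A flip changes $Z_n$ by at most twice the oscillation of $Z_n(s)+s^2/2$ over the cell, hence by at most $2o_n+4/A^2$. So the cell is hidden if $z_n>5o_n+4/A^2$.

By the portmanteau theorem, the probability that it is visible has upper limit at most $p_A(t)=\p(z\le5o+4/A^2)$. Almost surely $z>0$, and $o\to0$ as $A\to\infty$. Thus $p_A(t)\to0$. The average in the lemma is the integral of the probability of visibility with respect to $\dd L_0(t)$. By Fatou's lemma its upper limit is at most $\int p_A\,\dd L_0$, which tends to zero as $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:def}]
\emph{Upper bound.} In (W), assumption (A2) holds for every $q$ with $v=1$. Apply Theorem~\ref{th:sim}, followed by Lemma~\ref{lem:path} with $T_j=JZ_j$ and $f=\lambda$, and take $\gamma$ and $1/q$ small.

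In (D), let $e$ be an independent standard normal variable. Except on an event of exponentially small probability, $(1+n^{-1/2}e)\hL$ is the LCM of $(1+n^{-1/2}e)\Lambda_n$. With $B_n$ from \eqref{eq:kmt}, the process $W_n(u)=B_n(u)+eu$ is a Brownian motion, and
\[
(1+n^{-1/2}e)\Lambda_n-\Lambda-n^{-1/2}W_n\circ\Lambda
=(\Lambda_n-\Lambda-n^{-1/2}B_n\circ\Lambda)+n^{-1/2}e(\Lambda_n-\Lambda).
\]
By \eqref{eq:kmt}, the supremum of the right-hand side has $L_q$-norm $O(n^{-1}\log n)$ for every $q$. So (A2) holds for $(1+n^{-1/2}e)\Lambda_n$ with $v(y)=y$. Up to the error in Theorem~\ref{th:sim}, we obtain independent $Z_j\sim\mathcal N(p_j,p_j/n)$, where $p_j=\Lambda(j/J)-\Lambda((j-1)/J)$.

Put $T_j=2\,\mathrm{sign}(Z_j)(J|Z_j|)^{1/2}$ and $\mu=np_j\asymp n/J$. For $|y|\le\mu^{1/6}$, the density of $(n/J)^{1/2}T_j-2\sqrt\mu$ is
\[
\Big(1+\frac y{2\sqrt\mu}\Big)\varphi\Big(y+\frac{y^2}{4\sqrt\mu}\Big)=\varphi(y)\Big\{1+O\Big(\frac{1+|y|^3}{\sqrt\mu}\Big)\Big\}.
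\]
Both this law and the standard normal law give mass $O(1/\mu)$ to the remaining values of $y$. Their squared Hellinger distance is thus $O(J/n)$. Summing over $j$, we may replace the $T_j$ by independent $\mathcal N(2(Jp_j)^{1/2},J/n)$ variables at a cost $CJ/\sqrt n\le Cn^{-1/6}$. Since $Jp_j=\lambda(x_j)+O(J^{-\beta})$, Lemma~\ref{lem:path} now produces the white noise experiment with drift $f=2\sqrt\lambda$.

This experiment is asymptotically equivalent to (D) by Nussbaum (1996). More precisely, over densities that are uniformly Lipschitz and bounded away from zero, the Le Cam distance between the two is $O(n^{-1/6})$ by Theorem~2 of Ray and Schmidt-Hieber (2018). The upper bound follows.

\emph{Lower bounds.} Fix $\Delta\ge1$ and $\varepsilon>0$, and take $A$ from Lemma~\ref{lem:hid}. Let
\[
m=\lceil AN\rceil,\qquad a=\min(c_0m^{-\beta},\Delta n^{-1/2}),\qquad\phi_\pm(u)=\pm a\sin(2\pi mu).
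\]
For small $c_0$, both parameters lie in $\Sigma$. Denote the laws of the data by $P_\pm$ and those of $\hL$ by $Q_\pm$. In the next two displays, the constants do not depend on $\Delta$ or $\varepsilon$.

Flipping all cells maps $P_+$ to $P_-$, so these measures agree on $\G_0$. By \eqref{eq:odds}, their conditional log-odds are $D_i$ and $-D_i$, where $D_i=D_i(\phi_+)$. The Kullback--Leibler divergence between two such coins is $D_i\tanh(D_i/2)\le D_i^2/2$. Under $P_+$, the mean and variance of $D_i$ are $O(na^2/m)$. In (W) this variable is normal. In (D) it is a sum of $n$ independent terms that are bounded by $Ca$ and nonzero with probability at most $1/m$. As $na^2\le m\le n$ for large $n$, both cases give $\E_+D_i^4\le C(na^2/m)^2$. Because $\hL$ is $\G$-measurable, Pinsker's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:hid} yield
\[
\TV(Q_+,Q_-)^2\le\sum_{i=1}^m\E_+\big[D_i^2\mathbf 1_{\{I_i\text{ visible}\}}\big]\le C\sqrt\varepsilon\,na^2.
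\]
On the other hand,
\[
\TV(P_+,P_-)\ge c\min(1,\sqrt na)\qquad\text{and}\qquad\TV(P_+,P_-)\ge1-\frac C{na^2}.
\]
The first inequality follows from \eqref{eq:prod} in (D), and from the formula for a Gaussian shift in (W). The second is Chebyshev's inequality for $\int\sin(2\pi mu)\,\dd H_n(u)$, which has mean $\pm a/2$ and variance at most $1/n$.

By the triangle inequality, $2\delta_n\ge\TV(P_+,P_-)-\TV(Q_+,Q_-)$. For $\beta\ge3/2$, take $\Delta=1$ and a small fixed $\varepsilon$. Then $\delta_n\ge c\sqrt na\asymp n^{-(2\beta-3)/6}$, which completes (i) and proves (ii). For $\beta<3/2$, we have $\sqrt na=\Delta$ for large $n$. Take $\varepsilon=\Delta^{-8}$ and let $\Delta$ tend to infinity sufficiently slowly to obtain (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ins}]
\emph{Upper bound.} Write $\Gamma=\hL-\Lambda_n$. Let $P_*$ be the law of the data for $\lambda\equiv1$ in (D), and for $\lambda\equiv0$ in (W). Under $P_*$, and given $\hL$, the restrictions of $\Gamma$ to the maximal intervals $I$ of linearity are independent. In (D), the vertices fix the number of observations inside each interval. These observations are uniform, subject to a separate constraint on each interval that $\Lambda_n$ stay below the chord. In (W), the restrictions are independent scaled Brownian excursions; see Groeneboom (1983) and, for the unit interval, Balabdaoui and Pitman (2011).

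Put $g_\lambda=\lambda'/\lambda$ in (D) and $g_\lambda=\lambda'$ in (W). Integration by parts shows that the likelihood ratio of $\lambda$ with respect to $P_*$ is a function of $\hL$ times $\exp(n\int g_\lambda\Gamma)$. For bounded $g$, let $Q_g$ have density proportional to
\[
\exp\Big(n\int_0^1g(t)\Gamma(t)\,\dd t\Big)\mathbf 1\{\|\Gamma\|_\infty\le wN^{-2}\}
\]
with respect to $P_*(\cdot\mid\hL)$. If the event in the indicator has conditional probability zero, let $Q_g=P_*(\cdot\mid\hL)$. Outside that case, $Q_{g_\lambda}$ is the true conditional law, further conditioned on this event. By Lemma~\ref{lem:loc}, its expected distance from the true conditional law is at most $C/n$. Moreover, each $Q_g$ is a product over the intervals $I$.

Let $h=n^{-1/(2\beta+1)}$. Estimate $\lambda(t)$ and $\lambda'(t)$ by the first and second difference quotients of $\hL$ with step $h$, starting at $\min(t,1-2h)$. Project the first estimate onto $[R^{-1},R]$, and let $\tilde g$ be the resulting estimate of $g_\lambda$. On the event of Lemma~\ref{lem:loc}, increments of $\hL-\Lambda$ over length $h$ are at most $C(wh/n)^{1/2}$. Hence
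\[
\|\tilde g-g_\lambda\|_\infty\le C\{h^{\beta-1}+(w/(nh^3))^{1/2}\}\le C\sqrt w\,h^{\beta-1}.
\]

Draw $\Lambda_n^*$ from $Q_{\tilde g}$; its LCM is $\hL$. Given $\hL$, the Kullback--Leibler divergence of $Q_{g_\lambda}$ from $Q_{\tilde g}$ equals $\log\E\exp(U-\E U)$, where $U=n\int(\tilde g-g_\lambda)\Gamma$ and the expectations are under $Q_{g_\lambda}$. The variable $U$ is a sum of independent bounded terms, one for each $I$. Except for a set of majorants of probability at most $C/n$, we have $|I|\le w/N$ for all $I$, and Hoeffding's lemma bounds the divergence by
\[
\frac12\sum_I\big(n|I|\,wN^{-2}\|\tilde g-g_\lambda\|_\infty\big)^2\le Cw^4Nh^{2(\beta-1)}=Cw^4\rho_n^2.
\]
Pinsker's inequality gives the upper bound.

\emph{Lower bound.} Choose a smooth function $f$ supported in $(0,1)$, with $\int f=0$ and $f'=1$ on $[1/4,3/4]$. Put $K=\lceil n^{1/(2\beta+1)}\rceil$, $a=c_1K^{-\beta}$, and
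\[
\phi_\theta(u)=a\sum_{k=1}^K\theta_kf(Ku-k+1),\qquad\theta\in\{0,1\}^K.
\]
For small $c_1$, all these parameters lie in $\Sigma$. Since $\beta>1$, we have $K=o(N)$ and $Na\to0$. Let $m$ be the smallest multiple of $4K$ that is at least $AN$, with $A$ to be chosen. Each block $[(k-1)/K,k/K]$ then consists of $m/K$ cells. Call those in its middle half central.

Give $\theta$ the uniform prior, and let $\p$ be the joint law of $(\theta,\Lambda_n)$. Define $\p'$ and $\p''$ by keeping the marginal law of $\Lambda_n$ and redrawing $\theta$ from its posterior given $\hL$ and given $\G$, respectively. We claim that
\begin{equation}\label{eq:four}
\TV(\p,\p'')\le4\eta_n.
\end{equation}
Take a randomization with error $\eta$ in the definition of $\eta_n$. Then $(\theta,\hL,\Lambda_n^*)$ is within $\eta$ of $(\theta,\hL,\Lambda_n)$. The former triple can be generated from $(\hL,\Lambda_n^*)$ by drawing $\theta$ from its posterior given $\hL$. Applying the same operation to $(\hL,\Lambda_n)$ gives $\p'$, so $\TV(\p,\p')\le2\eta$. Both posteriors are $\G$-measurable, so $\TV(\p'',\p')$ equals the distance between the restrictions of $\p$ and $\p'$ to $\sigma(\theta,\G)$. This is again at most $2\eta$, and \eqref{eq:four} follows.

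The likelihood \eqref{eq:lr}, including its normalizing constant, factorizes over blocks. Given $\G$, the $K$ pairs consisting of $\theta_k$ and the hidden signs in block $k$ are therefore independent under $\p$. Under $\p''$, the conditional law of each pair is replaced by the product of its marginals. The distance between these two laws for block $k$ is
\begin{equation}\label{eq:block}
2\pi_k(1-\pi_k)d_k.
\end{equation}
Here $\pi_k=\p(\theta_k=1\mid\G)$, and $d_k$ is the distance between the conditional laws of the hidden signs for $\theta_k=0$ and $\theta_k=1$. In the first case these signs are fair coins. In the second they have log-odds $D_i=D_i(\phi_{(1,\dots,1)})$.

On a central cell with midpoint $u_i$, we have $(\psi-\check\psi)(u)=2aK(u-u_i)(1+o(1))$, uniformly. Put $\alpha_n=\sqrt n\,aKm^{-3/2}$. Under $P_0$, the ratio $D_i/\alpha_n$ converges in distribution to $\mathcal N(0,1/3)$, uniformly over central cells. In (D) this is Lyapunov's theorem, as $n/m\to\infty$. The same holds uniformly under the $P_{\phi_\theta}$, since their Kullback--Leibler divergence from $P_0$ on one cell is $O(na^2/m)=o(1)$.

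Call a central cell good if it is hidden and $|D_i|\ge c_2\alpha_n$. By Lemma~\ref{lem:hid}, we can choose $A$ and $c_2$ so that the expected fraction of central cells that are not good is at most $1/8$. The expected fraction of blocks in which fewer than half of the central cells are good is then at most $1/4$. In any other block, \eqref{eq:prod} gives
\[
d_k\ge c\,\alpha_n(m/K)^{1/2}.
\]
Indeed, a coin with log-odds $D_i$ is at distance $\frac12\tanh(|D_i|/2)$ from a fair coin, and $\alpha_n(m/K)^{1/2}\le c_1K/m\to0$.

Next, $\E|2\pi_k-1|$ is at most the distance between the laws of the full data given $\theta_k=0$ and given $\theta_k=1$. By Pinsker's inequality, this is at most $C(na^2/K)^{1/2}\le Cc_1$. For small $c_1$ we get $\p(\pi_k\notin[1/4,3/4])\le1/4$. Thus the fraction $F$ of blocks for which \eqref{eq:block} is at least $c\,\alpha_n(m/K)^{1/2}$ satisfies $\E F\ge1/2$. Applying \eqref{eq:prod} across blocks, conditionally on $\G$, gives
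\[
\TV(\p,\p'')\ge c\,\E\min\big\{1,\alpha_n(Fm)^{1/2}\big\}\ge c\,\E F\,\min(1,\alpha_n\sqrt m).
\]
Since $\alpha_n\sqrt m=\sqrt n\,aK/m\asymp\rho_n$, the lower bound follows from \eqref{eq:four}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Replace $\Lambda_n$ by one more draw from the randomization, keeping $\hL$. The copies depend on the data only through $\hL$, so this costs at most $C\rho_n(\log n)^2$ for every $k$. The resulting $k+1$ paths are conditionally independent and identically distributed, and the rank is then exactly uniform.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balabdaoui, F., Pitman, J., 2011. The distribution of the maximal difference between a Brownian bridge and its concave majorant. Bernoulli 17, 466--483.

Barber, R.F., Janson, L., 2022. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. Ann. Statist. 50, 2514--2544.

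Brown, L.D., Low, M.G., 1996. Asymptotic equivalence of nonparametric regression and white noise. Ann. Statist. 24, 2384--2398.

Carter, A.V., 2002. Deficiency distance between multinomial and multivariate normal experiments. Ann. Statist. 30, 708--730.

Durot, C., 2007. On the $L_p$-error of monotonicity constrained estimators. Ann. Statist. 35, 1080--1104.

Durot, C., Lopuha\"a, H.P., 2014. A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. Electron. J. Stat. 8, 2479--2513.

Durot, C., Tocquet, A.-S., 2003. On the distance between the empirical process and its concave majorant in a monotone regression framework. Ann. Inst. H. Poincar\'e Probab. Statist. 39, 217--240.

Grenander, U., 1956. On the theory of mortality measurement. II. Skand. Aktuarietidskr. 39, 125--153.

Groeneboom, P., 1983. The concave majorant of Brownian motion. Ann. Probab. 11, 1016--1027.

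Keane, M.S., O'Brien, G.L., 1994. A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4, 213--219.

Kiefer, J., Wolfowitz, J., 1976. Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrsch. Verw. Gebiete 34, 73--85.

Koml\'os, J., Major, P., Tusn\'ady, G., 1975. An approximation of partial sums of independent RV's and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111--131.

Kontorovich, A., 2024. On the tensorization of the variational distance. arXiv:2409.10368.

Kulikov, V.N., Lopuha\"a, H.P., 2006. The limit process of the difference between the empirical distribution function and its concave majorant. Statist. Probab. Lett. 76, 1781--1786.

Kulikov, V.N., Lopuha\"a, H.P., 2008. Distribution of global measures of deviation between the empirical distribution function and its concave majorant. J. Theoret. Probab. 21, 356--377.

Le Cam, L., 1964. Sufficiency and approximate sufficiency. Ann. Math. Statist. 35, 1419--1455.

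Le Cam, L., 1974. On the information contained in additional observations. Ann. Statist. 2, 630--649.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Lopuha\"a, H.P., Musta, E., 2018. The distance between a naive cumulative estimator and its least concave majorant. Statist. Probab. Lett. 139, 119--128. arXiv:1706.05173.

Lou, M., Bresler, G., Pananjady, A., 2024. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Mukherjee, R., Sen, B., 2019. On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. Electron. J. Stat. 13, 4416--4448.

Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. Ann. Statist. 24, 2399--2430.

Ray, K., Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. Math. Stat. Learn. 1, 101--170. arXiv:1608.01824.

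S\"ohl, J., 2015. Uniform central limit theorems for the Grenander estimator. Electron. J. Stat. 9, 1404--1423.

Zhu, W., Barber, R.F., 2023. Approximate co-sufficient sampling with regularization. arXiv:2309.08063.

\endgroup
\end{document}
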